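\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Necessary and Sufficient Condition for Compact Support of Kernel Density Predictive Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Suppose that each new observation is drawn from the kernel density estimate of the earlier ones. For polynomially decaying bandwidths and kernels with enough moments, the predictive distributions are known to converge to a random measure with compact support. We give a deterministic condition that is necessary and sufficient for this conclusion, for every kernel on $\R^d$ and every bandwidth sequence, and we find the expected radius of the support up to constants depending only on $d$. For bandwidths of order $n^{-\delta}$, the condition says that the kernel has a moment of order $1/\delta$. For the Gaussian kernel and decreasing bandwidths $h_n$, it says that $\sum h_n/n<\infty$. The condition remains sufficient for data-driven bandwidths such as Silverman's rule. For polynomial bandwidths we also determine exactly which moments a non-compactly supported limit has.
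\end{abstract}

\section{Introduction}\label{sec-intro}

In predictive Bayesian inference, a model is a rule for drawing the next observation given the past. When the resulting predictive measures have an almost sure weak limit $P$, the law of $P$ plays the role of a prior, and its conditional law given the data plays the role of a posterior \citep{fong2023,fortini2025}. To learn what a rule assumes about the population, one therefore studies $P$.

We consider the rule given by the kernel density estimator (KDE). For a probability measure $K$ on $\R^d$ and bandwidths $h_n>0$, start from $X_1=0$ and put
\begin{align}\label{eq-kernel}
P_n(B)=\bP(X_{n+1}\in B\mid X_{1:n})=\frac1n\sum_{i=1}^n K\bigg(\frac{B-X_i}{h_n}\bigg).
\end{align}
\citet[Theorem 1]{hilbert2026} proved that $P$ exists if $h_n\le Cn^{-\delta}$ and $K$ has a first moment, and that $P$ has compact support if $K$ also has a moment of some order strictly above $1/\delta$. For $d=1$ and $h_n=cn^{-\delta}$ with $0<\delta<1$, \citet[Theorem 2.4]{hcsrs2026} added a partial converse: the sequence $X_{1:\infty}$ is unbounded if the moment of order $1/\delta$ is infinite. These results leave a gap at the critical moment, and the converse concerns the sequence and not the support of $P$. They do not cover bandwidths that decay more slowly than every power, or bandwidths computed from the data.

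The process \eqref{eq-kernel} is a sum of independent steps along the paths of a random tree, and the boundedness of such sums has been studied in several settings. \citet{frieze2025} bound the diameter of the same process with Gaussian steps and polynomial bandwidths. \citet{lifshits2011} treat Gaussian sums on fixed trees. Following work of \citet{aidekon2024}, \citet{zhang2026} characterizes boundedness of geometrically discounted sums on Galton--Watson trees by a critical moment. For trees built by gluing segments of deterministic decreasing lengths $\ell_n$, \citet{amini2017} show that the height is finite exactly when $\sum\ell_n/n<\infty$; see also \citet{curien2017}.

In this work we characterize the pairs $(K,h_{1:\infty})$ for which \eqref{eq-kernel} has a compactly supported limit. We assume no moments, symmetry or tail regularity for $K$, and no monotonicity or rate for $h_n$. Analogues of the criteria of \citet{zhang2026} and \citet{amini2017} appear as two special cases, and kernels with stretched exponential tails obey a third criterion that differs from both. We also estimate the radius of the support from both sides, and extend the sufficiency to data-driven bandwidths.

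\section{Kernel Density Process}\label{sec-main}

As in \citet{hilbert2026}, we realize the process as
\begin{align}\label{eq-rep}
X_{n+1}=X_{M_n}+h_nY_n,
\end{align}
where $Y_n\sim K$, $M_n$ is uniform on $\{1,\ldots,n\}$, and all these variables are independent. We call $X_{M_n}$ the parent of $X_{n+1}$, and write $R=\sup_n\|X_n\|$. For $I\subseteq\N$ and $x\ge0$, let
\begin{align*}
N_I(x)=\sum_{n\in I}\bP(h_n\|Y_1\|\ge x),\qquad N(x)=N_\N(x).
\end{align*}
Thus $N_I(x)$ is the expected number of steps of length at least $x$ made during $I$.

A \emph{schedule} is a finite sequence of \emph{stages} $(I_i,x_i)$, $1\le i\le k$, where $x_i\ge0$ and the $I_i=[a_i,b_i)$ are integer intervals with $1\le a_1<b_1\le a_2<\cdots\le a_k<b_k$. Put $p_i=N_{I_i}(x_i)/b_i$. The schedule is \emph{admissible} if
\begin{align}\label{eq-adm}
b_i\,p_1p_2\cdots p_i\ge1\qquad\text{for all }1\le i\le k.
\end{align}
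Our criterion is the finiteness of the deterministic quantity
\begin{align}\label{eq-gamma}
\Gamma=\Gamma(K,h_{1:\infty})=\sup\{x_1+\cdots+x_k:\ (I_i,x_i)_{i\le k}\text{ is an admissible schedule}\}.
\end{align}
The left side of \eqref{eq-adm} is the expected number of points among $X_{1:b_i}$ whose ancestral line makes a step during each of $I_1,\ldots,I_i$, the last one during $I_j$ having length at least $x_j$. Requiring such a count to stay above one at all intermediate times is a familiar principle for the speed of inhomogeneous branching random walks; see, for example, \citet{mallein2015}. Here it decides boundedness with no assumptions on the steps.

\begin{theorem}[Compact support criterion]\label{thm-main}
Let $K$ be any probability measure on $\R^d$, and let $h_n>0$ be any sequence.
\begin{enumerate}[(i)]
\item If $\Gamma<\infty$, then almost surely $R<\infty$ and $P_n$ converges weakly to a random probability measure $P$ with compact support. The support is the closure of $\{X_n:n\in\N\}$.
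\item If $\Gamma=\infty$, then almost surely $R=\infty$, and the probability that $P_n$ converges weakly to a compactly supported measure is zero.
\end{enumerate}
\end{theorem}

\begin{theorem}[Radius of the support]\label{thm-radius}
There are a universal constant $C$ and a constant $c_d>0$ depending only on $d$ such that, whenever $\Gamma<\infty$,
\begin{align*}
c_d\bigg(\Gamma+\int_\Gamma^\infty N(x)\,dx\bigg)\le\E R\le C\bigg(\Gamma+\int_\Gamma^\infty N(x)\,dx\bigg).
\end{align*}
\end{theorem}

In practice the bandwidth is scaled by the spread of the current sample, so an outlying point enlarges all later steps. This feedback does not destroy compactness.

\begin{theorem}[Data-driven bandwidths]\label{thm-data}
Suppose $\Gamma(K,h_{1:\infty})<\infty$. Fix data $X_{1:n_0}$, and for $n\ge n_0$ let $X_{n+1}=X_{M_n}+H_{n,M_n}Y_n$. Here the $d\times d$ matrices $H_{n,i}$ are measurable functions of $X_{1:n}$ whose operator norms satisfy, for some constant $A$,
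\begin{align*}
\max_{i\le n}\|H_{n,i}\|\le Ah_n\Big(1+\max_{j\le n}\|X_j\|\Big).
\end{align*}
Then the conclusions of Theorem~\ref{thm-main}(i) hold for this sequence and its predictive measures.
\end{theorem}

The criterion can be evaluated for the usual families of kernels and bandwidths. We write $\asymp$ when the ratio of the two sides is bounded away from zero and infinity.

\begin{corollary}[Explicit criteria]\label{cor-explicit}
\leavevmode
\begin{enumerate}[(a)]
\item If $h_n\asymp n^{-\delta}$ with $\delta>0$, then $\Gamma<\infty$ if and only if $\E\|Y_1\|^{1/\delta}<\infty$. For sufficiency, $h_n=O(n^{-\delta})$ is enough.
\item If $h_n$ is non-increasing, $K(\{0\})<1$, and $\E e^{\epsilon\|Y_1\|}<\infty$ for some $\epsilon>0$, then $\Gamma<\infty$ if and only if $\sum_n h_n/n<\infty$.
\item If $h_n$ is non-increasing and $-\log\bP(\|Y_1\|\ge y)\asymp y^\alpha$ as $y\to\infty$, with $0<\alpha<1$, then $\Gamma<\infty$ if and only if $\sum_n h_n(\log n)^{1/\alpha-1}/n<\infty$.
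\end{enumerate}
\end{corollary}

Part (a) is the endpoint $q=\infty$ of the following scale of results.

\begin{theorem}[Moments of the limiting measure]\label{thm-moments}
Suppose $h_n\asymp n^{-\delta}$ with $\delta>0$, and suppose $P_n$ converges weakly almost surely to $P$. For $0<q<\infty$, the integral $\int\|x\|^qP(dx)$ is almost surely finite if $\E\|Y_1\|^{q/(1+\delta q)}<\infty$, and almost surely infinite otherwise.
\end{theorem}

For $h_n\asymp n^{-1/(d+4)}$, exactly $d+4$ moments are needed for compact support. By Theorem~\ref{thm-data}, the same moments suffice for the rule of thumb $H_{n,i}=c\,n^{-1/(d+4)}\hat\Sigma_n^{1/2}$, where $\hat\Sigma_n$ is the sample covariance \citep{silverman1986}. They also suffice for any cross-validated or local bandwidth that is capped at a multiple of this rule. On $\R$ with $h_n=n^{-1/5}$, the limit exists for the $t_5$ and $t_4$ kernels by the theorem of \citet{hilbert2026}. For $t_5$ it has all moments but unbounded support. For $t_4$ it has moments exactly of the orders $q<20$.

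One might guess that the support is compact as soon as the steps $h_nY_n$ tend to zero and the mean length of an ancestral line, which is of order $\E\|Y_1\|\sum h_n/n$, is finite. Part (c) shows otherwise. Take $\alpha=1/2$ and $h_n=(\log n)^{-2}(\log\log n)^{-1}$ for large $n$. Then $K$ has all moments, $\sum h_n/n<\infty$, and $h_nY_n\to0$ almost surely because $\|Y_n\|=O((\log n)^2)$. Nevertheless $\Gamma=\infty$.

\section{Proofs}\label{sec-proof}

\subsection{Notation}

Put $\xi_n=h_nY_n$, $W_n=\|\xi_n\|$, $R_n=\max_{j\le n}\|X_j\|$ and $\F_n=\sigma(M_j,Y_j:j<n)$. Let $\hat P_n$ be the empirical measure of $X_{1:n}$. We use the blocks of integers $B_k=[2^{k-1},2^k)$, $k\ge1$.

Form a tree on $\N$ in which \emph{edge} $n$ joins $M_n$ to $n+1$ and has length $W_n$. Let $\pi(v)$ be the set of edges on the path from $1$ to $v$. Then
\begin{align*}
X_v=\sum_{n\in\pi(v)}\xi_n,\qquad\|X_v\|\le U_v:=\sum_{n\in\pi(v)}W_n.
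\end{align*}
Let $\rho_a(v)$ be the last vertex on this path that is at most $a$, so that $\pi(\rho_a(v))=\pi(v)\cap[1,a)$. Both $\rho_a(v)$ and $\pi(v)\cap[a,\infty)$ are functions of $(M_n)_{n\ge a}$. We use three standard facts about this random recursive tree.

\begin{enumerate}[(T1)]
\item If $V$ is uniform on $\{1,\ldots,b\}$ and independent of $M_{1:b-1}$, then the events $\{n\in\pi(V)\}$, $n<b$, are independent with probabilities $1/(n+1)$; compare \citet{devroye1988}. Indeed, $b-1\in\pi(V)$ exactly when $V=b$. Whether or not this happens, $\rho_{b-1}(V)$ is conditionally uniform and independent of $M_{1:b-2}$, so induction applies. Taking $V=M_{n'}$ gives $\bP(n\in\pi(n'+1))=1/(n+1)$ for $n<n'$.
\item The variables $\rho_a(v)$, $v>a$, are the draws from a P\'olya urn started with one ball of each of $a$ colors. For a set $S$ of $z$ colors and $a<v<w$,
\begin{align*}
\bP(\rho_a(v)\in S)=\frac za,\qquad\bP(\rho_a(v)\in S,\ \rho_a(w)\in S)=\frac{z(z+1)}{a(a+1)}.
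\end{align*}
The proportion of $v\le n$ with $\rho_a(v)=j$ is a martingale in $n\ge a$. Its limit $\theta_{a,j}$ is almost surely positive, and $\E\theta_{a,j}^2\le2/a^2$.
\item Applying a fixed permutation of $\{1,\ldots,a\}$ to those $M_n$, $n\ge a$, that lie in this set preserves the law of $(M_n)_{n\ge a}$. For $v>a$, it permutes $\rho_a(v)$ and leaves $\pi(v)\cap[a,\infty)$ unchanged.
\end{enumerate}
In view of (T1), we let $\beta_n$ denote independent Bernoulli variables with means $1/(n+1)$, independent of $\xi_{1:\infty}$.

We also record three facts about schedules. Note that $p_i\le1-a_i/b_i$.
\begin{enumerate}[(S1)]
\item If $x>\Gamma$, then $N(x)\le1$. Otherwise the single stage $([1,b),x)$ would be admissible for large $b$.
\item A schedule with $N_{I_i}(x_i)\ge a_i$ for all $i$ is admissible, because then $b_ip_1\cdots p_i\ge a_1\prod_{j<i}(a_{j+1}/b_j)\ge1$.
\item In an admissible schedule, $N(x_i)\ge b_ip_i\ge(p_1\cdots p_{i-1})^{-1}\ge1$. Call stage $i$ \emph{long} if $p_i>1/2$. A long stage has $b_i>2a_i$, so the $s$th long stage has $b_i\ge2^s$.
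\end{enumerate}

\subsection{Upper bound on the path lengths}

We show that the edges of any path, apart from some early ones, can be rearranged into a controlled number of admissible schedules. The first step bounds the total cost that a path can accumulate.

\begin{lemma}\label{lem-cost}
Let $r_n\ge0$ be a measurable function of $Y_n$, and suppose that $\sum_{n\in B_k}(n+1)^{-1}\E2^{r_n/2}\le A$ for all $k$. Given $v$, put $\ell_k=|\pi(v)\cap B_k|$, and give each edge $n\in\pi(v)\cap B_k$ the cost $\kappa_n=r_n+\log_2(4\ell_k)$. There is a random variable $T\ge1$, with $\E T^2$ bounded in terms of $A$ alone, such that
\begin{align}\label{eq-budget}
\sum_{n\in\pi(v),\,n<2^m}\kappa_n\le Tm\qquad\text{for all }v,m\ge1.
\end{align}
\end{lemma}

\begin{proof}
The sum is the same for $v$ and $\rho_{2^m}(v)$, so only $v\le2^m$ matter. For a uniform vertex $V\le2^m$, the blocks contribute independently by (T1). Summing over the possible sets $\pi(V)\cap B_k$ according to their size,
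\begin{align*}
\E\prod_{n\in\pi(V)\cap B_k}2^{\kappa_n/2}\le\Lambda:=1+\sum_{\ell\ge1}(4\ell)^{\ell/2}\frac{A^\ell}{\ell!}<\infty.
\end{align*}
By Markov's inequality, the expected number of $v\le2^m$ with total cost above $tm$ is at most $(2\Lambda2^{-t/2})^m$. Let $T$ be the least number in $[1,\infty]$ satisfying \eqref{eq-budget}. Summing over $m$ gives $\bP(T>t)\le4\Lambda2^{-t/2}$ for $t\ge1$.
\end{proof}

\begin{proposition}\label{prop-upper}
There is a universal constant $C$ such that, if $\Gamma<\infty$,
\begin{align*}
\E\sup_v\sum_{n\in\pi(v)}W_n\one\{W_n\le\Gamma\}\le C\Gamma.
\end{align*}
\end{proposition}

\begin{proof}
The case $\Gamma=0$ is trivial, so we rescale the bandwidths to make $\Gamma=1$. Let $G_k(x)=2^{1-k}N_{B_k}(x)$. This equals $\bP(W_J\ge x)$ for an independent index $J$ uniform on $B_k$, so $\bP(G_k(W_J)\le u)\le u$ for $u\ge0$. For $n\in B_k$ put $r_n=-\log_2G_k(W_n)\ge0$. Since $n+1>|B_k|$,
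\begin{align}\label{eq-rarity}
\sum_{n\in B_k}\frac{\bP(r_n\ge t)}{n+1}\le2^{-t},\qquad\sum_{n\in B_k}\frac{\E2^{r_n/2}}{n+1}\le\int_0^1u^{-1/2}\,du=2.
\end{align}
Let $T$ and $\kappa_n$ be as in Lemma~\ref{lem-cost}. Call an edge $n\in B_k$ \emph{rare} if $r_n\ge k/4$, and \emph{common} otherwise.

\medskip\noindent\emph{Step 1: exceptional events.} For $k\ge4$ put $u_k=\lceil2^{k/8}\rceil\le2^{k-1}$, and let
\begin{align*}
J_{k,s}=\{n'\ge u_k:\ N_{[u_k,n')}(2^{-s})<u_k\},\qquad s=0,\ldots,k.
\end{align*}
This is an initial segment of $[u_k,\infty)$, and $N_{J_{k,s}}(2^{-s})\le u_k+1$. Let $E_k$ be the event that there are a rare edge $n\in B_k$, an $s\in\{0,\ldots,k\}$ and an $n'\in J_{k,s}$ with
\begin{align*}
n'>n,\qquad n\in\pi(n'+1),\qquad W_{n'}\ge2^{-s}.
\end{align*}
The tree, $W_n$ and $W_{n'}$ are independent. By (T1) and \eqref{eq-rarity},
\begin{align*}
\bP(E_k)\le(k+1)(u_k+1)2^{-k/4}\le3(k+1)2^{-k/8}.
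\end{align*}
Let $k_*\ge4$ be the least integer such that, for all $k\ge k_*$, the event $E_k$ fails and $2Tk\le2^{k/4}$. The last display and Markov's inequality for $T$ show that $k_*$ has an exponential tail with universal constants.

Now fix an outcome with $T,k_*<\infty$ and a vertex $v$. Every cost is at least $2$. By \eqref{eq-budget}, we have $\ell_k\le Tk/2$, and $\pi(v)$ has at most $Tk_*$ edges in the blocks $k<k_*$. These edges contribute at most $Tk_*$ to the truncated sum. The next two steps concern the edges of $\pi(v)$ in the blocks $k\ge k_*$.

\medskip\noindent\emph{Step 2: common edges.} A common edge in $B_k$ has cost at most $k/4+\log_2(2Tk)\le k/2$. Distribute the common edges among $L=\lceil4T\rceil$ groups as follows: take them in increasing order, and put each into a group whose current total cost is smallest. By \eqref{eq-budget}, a group that has just received an edge of $B_k$ has total cost at most $Tk/L+k/2\le k-1$. Hence, if a group meets $B_k$, its edges in $B_1\cup\cdots\cup B_k$ cost at most $k-1$ in total.

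Fix a group. It has at most $\ell_k$ edges in $B_k$, and each such edge $n$ satisfies
\begin{align*}
N_{B_k}(W_n)=2^{k-1-r_n}=2\ell_k\,2^{k-\kappa_n},\qquad2^{k-\kappa_n}\ge1.
\end{align*}
Apply Lemma~\ref{lem-knife} of the appendix to the functions $l\mapsto N_{\{l\}}(W_n)$ on $B_k$. It assigns to these edges disjoint intervals $I(n)\subseteq B_k$ with $N_{I(n)}(W_n)\ge2^{k-\kappa_n}$. Do this in every block, and list the stages $(I(n),W_n)$ from left to right. A stage in $B_k$ has right endpoint $b_i\in(2^{k-1},2^k]$, so it has $p_i\ge2^{-\kappa_n}$. The bound on the cost of the group then gives $b_ip_1\cdots p_i\ge2^{k-1}2^{-(k-1)}=1$. The schedule is admissible, so the group has total length at most $\Gamma=1$. The common edges therefore contribute at most $L\le5T$.

\medskip\noindent\emph{Step 3: rare edges.} List the rare edges of length at most $1$ in increasing order. Those in the blocks $k,\ldots,8k$ each cost at least $k/4$, so by \eqref{eq-budget} there are at most $32T$ of them. Split the list into $L'=\lceil32T\rceil$ groups according to position modulo $L'$. Each group then consists of edges $n_1<n_2<\cdots$ with $n_j\in B_{k_j}$ and $k_{j+1}>8k_j$.

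Fix a group. The edge $n_1$ has length at most $1$. The edges with $j\ge2$ and $W_{n_j}<2^{-k_{j-1}}$ have total length at most $1$. For each remaining $j$, choose $s\in\{0,\ldots,k_{j-1}\}$ with $2^{-s}\le W_{n_j}<2^{1-s}$. The rare edge $n_{j-1}$ lies in $\pi(n_j+1)$ and $E_{k_{j-1}}$ fails, so $n_j\notin J_{k_{j-1},s}$. Consequently
\begin{align*}
N_{I_j}(W_{n_j}/2)\ge u_{k_{j-1}},\qquad\text{where }I_j=[u_{k_{j-1}},n_j).
\end{align*}
Since $u_{k_{j+1}}>2^{k_j}>n_j$, intervals $I_j$ whose indices have the same parity are disjoint. By (S2), the stages $(I_j,W_{n_j}/2)$ of each parity form an admissible schedule. The group thus has total length at most $1+1+2+2$, and the rare edges contribute at most $6L'\le198T$.

\medskip
Altogether, the truncated sum is at most $T(k_*+203)$ for every $v$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

It remains to add the edges longer than $\Gamma$. Let $D=\sum_nW_n\one\{W_n>\Gamma\}$. By (S1) and monotone convergence, $\sum_n\bP(W_n>\Gamma)\le1$. So $D$ almost surely has finitely many nonzero terms, and $\E D\le\Gamma+\int_\Gamma^\infty N(x)\,dx$. With Proposition~\ref{prop-upper}, this proves the upper bound of Theorem~\ref{thm-radius}, and also
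\begin{align}\label{eq-Ubounded}
\Gamma<\infty\quad\Longrightarrow\quad\sup_vU_v<\infty\ \text{ almost surely}.
\end{align}

\subsection{Lower bound on the radius}

We must show that some ancestral line follows a given schedule, and that its steps do not cancel.

\begin{proposition}\label{prop-lower}
There is a constant $C_d$ such that, if $\lambda>0$ and $\bP(R>\lambda)\le1/20$, then $\Gamma\le C_d\lambda$.
\end{proposition}

\begin{proof}
Let $\mathcal E$ consist of the $d$ coordinate vectors and their negatives.

\medskip\noindent\emph{Step 1: typical steps.} Fix $e\in\mathcal E$. Let $j_n$ be the first index maximizing $\langle e,X_j\rangle$ over $j\le n$, and put
\begin{align*}
\zeta_n=\one\{M_n=j_n\}\min(\langle e,\xi_n\rangle^+,2\lambda).
\end{align*}
The running maximum grows by at least $\zeta_n$ at step $n$, so $\sum_n\zeta_n\le R$. Each $\zeta_n$ is $\F_{n+1}$-measurable and independent of $\F_n$. Using $e^{-u}\le1-u/2$ on $[0,1]$,
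\begin{align*}
\exp(-1)\le\tfrac{19}{20}\exp(-\tfrac12)\le\E\exp\Big(-\sum_n\frac{\zeta_n}{2\lambda}\Big)\le\exp\Big(-\sum_n\frac{\E\zeta_n}{4\lambda}\Big).
\end{align*}
Thus $\sum_n\E\zeta_n\le4\lambda$. Since $W_n\le\sum_{e\in\mathcal E}\langle e,\xi_n\rangle^+$, we obtain
\begin{align}\label{eq-typical}
\sum_n\frac1n\E\min(W_n,2\lambda)\le8d\lambda.
\end{align}

\medskip\noindent\emph{Step 2: thinning a schedule.} Fix an admissible schedule, with sum $\sigma=\sum_ix_i$. Because $W_n\le2R$ and the $W_n$ are independent,
\begin{align}\label{eq-onestep}
\bP(2R\ge x)\ge1-\exp(-N(x)).
\end{align}
By (S3), $N(x_i)\ge1$, and hence $x_i\le2\lambda$ for every $i$.

Every $\xi\in\R^d$ satisfies $\langle e,\xi\rangle\ge\|\xi\|/\sqrt d$ for some $e\in\mathcal E$. So for each stage we can choose $e_i\in\mathcal E$ with
\begin{align*}
p_i':=\frac1{b_i}\sum_{n\in I_i}\bP\big(\langle e_i,\xi_n\rangle\ge x_i/\sqrt d\big)\ge\frac{p_i}{2d}.
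\end{align*}
Sort the stages into $4d$ classes, according to $e_i$ and to whether the stage is long. Take a class with the largest sum of the $x_i$. Call its direction $e$, and list its stages as $i_1<i_2<\cdots$. Put $L=\lceil\log_2(12d)\rceil$. After the first $L-1$ stages, the list splits into the $L$ subsequences $(i_{sL+u})_{s\ge1}$, $0\le u<L$. Keep one with the largest sum, and call that sum $\sigma'$. Then
\begin{align}\label{eq-thin}
\sigma\le4dL(2\lambda+\sigma').
\end{align}
It suffices to bound $\sigma'$, and we may assume that $k\ge1$ stages are kept.

Relabel the kept stages as $1,\ldots,k$. We claim that $b_sp_1\cdots p_s\ge2^{s(L-1)}$ in the new labels. If the class is long, this holds because $b_s\ge2^{sL}$ by (S3) and each $p_j>1/2$. Otherwise, at least $s(L-1)$ factors of size at most $1/2$ have been removed from the product in \eqref{eq-adm}, and all other removed factors are at most $1$. This proves the claim, and gives
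\begin{align*}
\mu_s:=b_sp_1'\cdots p_s'\ge\big(2^{L-1}/(2d)\big)^s\ge3^s.
\end{align*}

\medskip\noindent\emph{Step 3: a second moment bound.} Put $b_0=\mu_0=1$ and $S_0=\{1\}$, and define recursively
\begin{align*}
S_s=\big\{n+1:\ n\in I_s,\ \langle e,\xi_n\rangle\ge x_s/\sqrt d,\ \rho_{b_{s-1}}(n+1)\in S_{s-1}\big\},\qquad Z_s=|S_s|.
\end{align*}
The set $S_s\subseteq\{1,\ldots,b_s\}$ is $\F_{b_s}$-measurable. By (T2) and the identity $b_sp_s'/b_{s-1}=\mu_s/\mu_{s-1}$,
\begin{align*}
\E[Z_s\mid\F_{b_{s-1}}]&=Z_{s-1}\,\mu_s/\mu_{s-1},\\
\E[Z_s(Z_s-1)\mid\F_{b_{s-1}}]&\le Z_{s-1}(Z_{s-1}+1)(\mu_s/\mu_{s-1})^2.
\end{align*}
Hence $\E Z_s=\mu_s$ and
\begin{align*}
\frac{\E Z_s^2}{\mu_s^2}\le\frac{\E Z_{s-1}^2}{\mu_{s-1}^2}+\frac1{\mu_{s-1}}+\frac1{\mu_s}.
\end{align*}
Summing over $s$ gives $\E Z_k^2\le3\mu_k^2$.

\medskip\noindent\emph{Step 4: the other edges.} A vertex $v\le b_k$ belongs to $S_k$ exactly when, for each $s$, the set $\pi(v)\cap I_s$ is nonempty and its largest element $\tau_s$ satisfies $\langle e,\xi_{\tau_s}\rangle\ge x_s/\sqrt d$. Let $Z'$ count the $v\in S_k$ for which
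\begin{align}\label{eq-other}
\sum_{n\in\pi(v)\setminus\{\tau_1,\ldots,\tau_k\}}\min(W_n,2\lambda)\le16d\lambda.
\end{align}
Take an independent uniform vertex $V\le b_k$, and condition on $V\in S_k$ and on the values of $\tau_1,\ldots,\tau_k$. The edges $n$ with $\tau_s<n<b_s$ are then absent from $\pi(V)$. By (T1), for every other $n\notin\{\tau_1,\ldots,\tau_k\}$, the pair $(\one\{n\in\pi(V)\},\xi_n)$ keeps its unconditional law. So the sum in \eqref{eq-other} has conditional mean at most $8d\lambda$ by \eqref{eq-typical}. Markov's inequality gives $\E Z'\ge\mu_k/2$, and therefore
\begin{align*}
\bP(Z'\ge1)\ge\frac{(\E Z')^2}{\E Z_k^2}\ge\frac1{12}>\frac1{20}.
\end{align*}
Some outcome thus has both $Z'\ge1$ and $R\le\lambda$. For this outcome all $W_n\le2\lambda$, and a vertex $v$ counted by $Z'$ satisfies
\begin{align*}
\lambda\ge\langle e,X_v\rangle\ge\sigma'/\sqrt d-16d\lambda.
\end{align*}
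With \eqref{eq-thin}, this gives $\sigma\le C_d\lambda$.
\end{proof}

Markov's inequality and Proposition~\ref{prop-lower} give $\Gamma\le20C_d\,\E R$. For $x>\Gamma$, (S1) and \eqref{eq-onestep} give $N(x)\le2\bP(2R\ge x)$, so $\int_\Gamma^\infty N(x)\,dx\le4\E R$. This completes the proof of Theorem~\ref{thm-radius}.

\subsection{Convergence to a compactly supported measure}

The next lemma adapts the argument by which \citet[Proposition 9]{curien2017} show that their trees are compact whenever they are bounded.

\begin{lemma}\label{lem-tail}
If $\Gamma<\infty$, then $\eta_a:=\sup_v(U_v-U_{\rho_a(v)})\to0$ almost surely as $a\to\infty$.
\end{lemma}

\begin{proof}
The variables $\eta_a$ are finite by \eqref{eq-Ubounded} and non-increasing, and $\eta_a$ is a function of $(M_n,Y_n)_{n\ge a}$. By Kolmogorov's zero--one law, their limit is a constant $\eta$. Suppose $\eta>0$. Let $Q_a$ be the set of $j\le a$ for which some $v$ has $\rho_a(v)=j$ and $U_v-U_j>\eta/2$. This set is almost surely nonempty, and it is independent of $\F_a$. By (T3), a uniformly chosen element of $Q_a$ is uniform on $\{1,\ldots,a\}$. So $\bP(Q_a\cap S\ne\emptyset)\ge|S|/a$ for each $S\subseteq\{1,\ldots,a\}$.

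Fix a vertex $u$, and let $A_u$ be the event that $u$ has a descendant $v$ with $U_v>U_u+\eta/2$. For $a\ge u$, take $S=\{j\le a:\rho_u(j)=u\}$, which is $\F_a$-measurable. By (T2), $\liminf_a\bP(A_u\mid\F_a)\ge\theta_{u,u}>0$. L\'evy's zero--one law now gives $\bP(A_u)=1$. As this holds for every $u$, we get $\sup_vU_v=\infty$, contradicting \eqref{eq-Ubounded}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm-main}(i) and~\ref{thm-data}]
The first is a special case of the second, so let $X_n$ be the sequence of Theorem~\ref{thm-data}. We still define $W_n=h_n\|Y_n\|$ and $\eta_a$ using the deterministic bandwidths. For $n\ge a\ge n_0$ and $v\le n$, summing along the path gives
\begin{align*}
\|X_v-X_{\rho_a(v)}\|\le A(1+R_n)\eta_a.
\end{align*}
Hence $1+R_n\le1+R_a+A\eta_a(1+R_n)$. By Lemma~\ref{lem-tail}, almost surely $A\eta_a\le1/2$ for some $a$, and then $1+R\le2(1+R_a)<\infty$. It follows that
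\begin{align*}
\epsilon_a:=\sup_v\|X_v-X_{\rho_a(v)}\|\le A(1+R)\eta_a\to0.
\end{align*}

By (T2), almost surely, for every $a\ge n_0$ and every $1$-Lipschitz $f$ with $|f|\le1$,
\begin{align*}
\limsup_n\bigg|\int f\,d\hat P_n-\sum_{j\le a}\theta_{a,j}f(X_j)\bigg|\le\epsilon_a.
\end{align*}
So $\int f\,d\hat P_n$ converges for all such $f$. The measures $\hat P_n$ are carried by the closure of $\{X_n:n\in\N\}$, which is compact. They therefore converge weakly to a probability measure $P$ carried by this set. For $a\ge\max(j,n_0)$, the portmanteau theorem shows that the closed ball of radius $\epsilon_a$ about $X_j$ has $P$-measure at least $\theta_{a,j}>0$. Thus every $X_j$ lies in the support of $P$.

Finally, for the same functions $f$,
\begin{align*}
\bigg|\int f\,dP_n-\int f\,d\hat P_n\bigg|\le\int\min\big(2,A(1+R)h_n\|y\|\big)\,K(dy).
\end{align*}
Since $W_n\le\eta_n\to0$ almost surely, $h_n\|y\|\to0$ in $K$-measure. The right side tends to zero, and so $P_n$ converges weakly to $P$.
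\end{proof}

\subsection{Unbounded support of the limiting measure}

We return to the process \eqref{eq-rep}. Let $\mathcal C$ be the event that $P_n$ converges weakly to a probability measure $P$. For bounded continuous $f$, the strong law for bounded martingale differences gives $n^{-1}\sum_{j<n}(f(X_{j+1})-\int f\,dP_j)\to0$ almost surely. Applying this to a countable convergence-determining class, we see that $\hat P_n\to P$ weakly almost surely on $\mathcal C$. The next lemma shows that $P$ places mass near the extreme points of the sample.

\begin{lemma}\label{lem-mass}
Let $E_a\in\F_a$ be events of which infinitely many occur almost surely. Then, almost surely on $\mathcal C$, there are infinitely many $a$ such that $E_a$ occurs and $P(\{x:\|x\|\ge R_a-1\})\ge1/(4a)$.
\end{lemma}

\begin{proof}
We may assume $\bP(\mathcal C)>0$. We first show that $D_{a,n}=\sum_{a\le l<n}\beta_l\xi_l$ tends to zero in probability as $n>a\to\infty$. Let $\psi_n$ and $\chi_n$ be the characteristic functions of $\hat P_n$ and $\beta_n\xi_n$. By \eqref{eq-rep},
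\begin{align*}
\psi_{n+1}(t)=\chi_n(t)\psi_n(t)+\Delta_{n+1}(t),
\end{align*}
where the $\Delta_{n+1}(t)$ are martingale differences with $\E|\Delta_{n+1}(t)|^2\le(n+1)^{-2}$. A version of this recursion is used by \citet{hilbert2026}. Since $|\chi_n|\le1$, orthogonality gives
\begin{align}\label{eq-cf}
\E\Big|\psi_n(t)-\psi_a(t)\prod_{a\le l<n}\chi_l(t)\Big|^2\le\frac1a.
\end{align}
The characteristic function of $P$ is nonzero near the origin. So there is a deterministic $t_0>0$ such that, with positive probability, $\psi_n(t)$ has a nonzero limit for all $\|t\|\le t_0$. For such $t$, \eqref{eq-cf} forces the deterministic product $\prod_{a\le l<n}\chi_l(t)$ to tend to $1$. This product is the characteristic function of $D_{a,n}$, which proves the claim.

Choose $a_0$ such that $\bP(\|D_{a,n}\|\le1)\ge1/2$ for $n>a\ge a_0$. For $a\ge a_0$ and $j\le a$, let $F_n^{a,j}$ be the proportion of $v\le n$ with $\rho_a(v)=j$ and $\|X_v-X_j\|\le1$. For fixed $a$, these variables are jointly independent of $\F_a$. By (T1) and (T3), $\E F_n^{a,j}\ge1/(2a)$. By (T2), $\E(F_n^{a,j})^2\le2/a^2$. The Paley--Zygmund inequality gives $\bP(F_n^{a,j}\ge1/(4a))\ge1/32$ for every $n>a$.

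Let $j(a)$ be the first index with $\|X_{j(a)}\|=R_a$. Let $A_a$ be the event that $F_n^{a,j(a)}\ge1/(4a)$ for infinitely many $n$. By Fatou's lemma, $\bP(A_a\mid\F_a)\ge1/32$. For $n\ge m\ge a_0$ it follows that
\begin{align*}
\bP\Big(\bigcup_{a\ge m}(A_a\cap E_a)\Bigm|\F_n\Big)\ge\tfrac1{32}\one_{E_n}.
\end{align*}
By L\'evy's zero--one law, each of these unions has probability one. So infinitely many of the events $A_a\cap E_a$ occur almost surely. On $A_a\cap\mathcal C$, the portmanteau theorem shows that the closed unit ball about $X_{j(a)}$ has $P$-measure at least $1/(4a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(ii)]
If $\Gamma=\infty$, Proposition~\ref{prop-lower} gives $\bP(R=\infty)\ge1/20$. For each $a$, we have $R=\infty$ exactly when $\sup_v\|X_v-X_{\rho_a(v)}\|=\infty$, and this depends only on $(M_n,Y_n)_{n\ge a}$. By Kolmogorov's zero--one law, $R=\infty$ almost surely. Apply Lemma~\ref{lem-mass} with $E_a=\{R_a\ge L+1\}$ for each $L\in\N$. Almost surely on $\mathcal C$, we get $P(\{x:\|x\|\ge L\})>0$ for every $L$.
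\end{proof}

\subsection{Explicit criteria}

\begin{proof}[Proof of Corollary~\ref{cor-explicit}]
(a) We first prove a general bound. Fix an admissible schedule and $x>0$, and consider the stages with $x_i\ge x$. If $s\ge1$ of them are not long, then (S3), applied to the last of these, gives $N(x)\ge2^{s-1}$. If $s\ge1$ of them are long, the last of these gives $N(x)\ge b_i/2\ge2^{s-1}$. So there are at most $2\log_2^+(2N(x))$ stages with $x_i\ge x$. Integrating over $x$,
\begin{align}\label{eq-entropy}
\Gamma\le2\int_0^\infty\log_2^+\big(2N(x)\big)\,dx.
\end{align}
If $h_n\le Cn^{-\delta}$, then $N(x)\le(C/x)^{1/\delta}\E\|Y_1\|^{1/\delta}$, so the integral is finite when this moment is. If $h_n\ge cn^{-\delta}$ and the moment is infinite, then $N(x)=\infty$ for every $x$, and $\Gamma=\infty$ by (S1).

\medskip
\emph{Sufficiency in (b) and (c).} In case (b) put $\alpha=1$. For small $\epsilon>0$, Lemma~\ref{lem-cost} applies with $r_n=\epsilon\|Y_n\|^\alpha$. Since $\alpha\le1$, for all $v$ and $m$,
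\begin{align*}
\sum_{n\in\pi(v),\,n<2^m}\|Y_n\|\le\Big(\sum_{n\in\pi(v),\,n<2^m}\|Y_n\|^\alpha\Big)^{1/\alpha}\le(Tm/\epsilon)^{1/\alpha}.
\end{align*}
As $h_n$ is non-increasing, summation by parts gives
\begin{align*}
\sup_vU_v\le(T/\epsilon)^{1/\alpha}\sum_{k\ge1}h_{2^{k-1}}\big(k^{1/\alpha}-(k-1)^{1/\alpha}\big).
\end{align*}
For $k\ge3$, the $k$th term is at most a constant times $\sum_{n\in B_{k-1}}h_n(\log n)^{1/\alpha-1}/n$. Convergence of the stated series thus gives $R<\infty$ almost surely, and then $\Gamma<\infty$ by Theorem~\ref{thm-main}.

\medskip
\emph{Necessity in (b).} Choose $y>0$ and an integer $L\ge2$ with $(L-1)\bP(\|Y_1\|\ge y)\ge1$. The stages $I_i=[L^{i-1},L^i)$, $x_i=yh_{L^i}$ satisfy the hypothesis of (S2). So $\Gamma\ge y\sum_ih_{L^i}$, which is infinite when $\sum_nh_n/n$ is.

\medskip
\emph{Necessity in (c).} Take $a_i=2^{2^i}$ and $b_i=a_i^2=a_{i+1}$. For a small $c>0$ and all $i\ge i_0$, where $i_0\ge1$ is large, we have $\bP(\|Y_1\|\ge c2^{i/\alpha})\ge a_i^{-1/2}$. With $x_i=c2^{i/\alpha}h_{b_i}$, this gives $N_{I_i}(x_i)\ge(a_i^2-a_i)a_i^{-1/2}\ge a_i$. By (S2) and the monotonicity of $h_n$, for some $c'>0$,
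\[
\Gamma\ge c\sum_{i\ge i_0}2^{i/\alpha}h_{b_i}\ge c'\sum_{i\ge i_0}\ \sum_{b_i\le n<b_{i+1}}\frac{h_n(\log n)^{1/\alpha-1}}n.\qedhere
\]
\end{proof}

\subsection{Moments of the limiting measure}

\begin{proof}[Proof of Theorem~\ref{thm-moments}]
Put $\gamma=q/(1+\delta q)$, so that $1/\gamma=\delta+1/q$. For every $L>0$, the series $\sum_n\bP(W_n>Ln^{1/q})$ converges exactly when $\E\|Y_1\|^\gamma<\infty$.

Suppose this moment is infinite. Since $R_{n+1}\ge W_n/2$, the second Borel--Cantelli lemma shows that, for each $L\in\N$, infinitely many of the events $E_a=\{R_a^q\ge La\}$ occur almost surely. By Lemma~\ref{lem-mass}, for infinitely many $a$,
\begin{align*}
\int\|x\|^qP(dx)\ge\frac{((La)^{1/q}-1)^q}{4a}.
\end{align*}
The right side tends to $L/4$, and $L$ is arbitrary, so the integral is infinite.

Now suppose $\E\|Y_1\|^\gamma<\infty$. Put $W_n'=W_n\one\{W_n\le n^{1/q}\}$ and $U_v'=\sum_{n\in\pi(v)}W_n'$. Almost surely $W_n'=W_n$ for all large $n$, so $\sup_v(U_v-U_v')<\infty$. Since $q-\gamma\delta q=\gamma$, there are positive constants $c,C,C'$ with
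\begin{align*}
\sum_n\frac{\E(W_n')^q}{n}\le C\,\E\bigg[\|Y_1\|^q\sum_{n\ge c\|Y_1\|^\gamma}n^{-1-\delta q}\bigg]\le C'\,\E\|Y_1\|^\gamma<\infty.
\end{align*}
We deduce that $\E(\sum_n\beta_nW_n')^q<\infty$. For $q\le1$ this follows by subadditivity. For $q>1$, the bound $W_n'\le(W_n')^q+W_n^{\min(\gamma,1)}$ shows that $\sum_n\E W_n'/n<\infty$ as well. We then use the inequality of \citet{rosenthal1970}, which states that $\E(\sum Z_n)^q\le C_q\{\sum\E Z_n^q+(\sum\E Z_n)^q\}$ for independent $Z_n\ge0$.

By (T1), $\E[n^{-1}\sum_{v\le n}(U_v')^q]\le\E(\sum_l\beta_lW_l')^q$ for all $n$. Fatou's lemma now gives $\liminf_n\int\|x\|^q\hat P_n(dx)<\infty$ almost surely. Since $\hat P_n\to P$ weakly, $\int\|x\|^qP(dx)$ is at most this lower limit.
\end{proof}

\section{Discussion}\label{sec-conc}

An analyst who uses the KDE as a predictive rule assumes a bounded population exactly when $\Gamma<\infty$. Corollary~\ref{cor-explicit} shows how hard this assumption is to avoid. With a Gaussian or Laplace kernel it is made even for bandwidths as large as $(\log n)^{-1-\epsilon}$, and by Theorem~\ref{thm-data} it is not removed by rescaling with the sample standard deviation. With bandwidths of order $n^{-\delta}$, the only way to avoid it is a kernel with no moment of order $1/\delta$. Theorem~\ref{thm-moments} then shows how to choose the kernel so that $P$ has a prescribed range of finite moments.

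The proofs of Theorems~\ref{thm-main} and~\ref{thm-radius} use only the independence of the steps $\xi_n$, and not their form $h_nY_n$. With $N_I(x)=\sum_{n\in I}\bP(\|\xi_n\|\ge x)$, both theorems therefore hold for deterministic bandwidth matrices and for kernels that change with $n$. Taking $d=1$ and $\xi_n\ge0$ gives the expected height of a random recursive tree with arbitrary independent edge lengths, up to universal constants. We have not addressed when a limit with unbounded support exists; for that we rely on the sufficient condition of \citet{hilbert2026}.

\appendix

\section*{Appendix 1}

The following is a discrete form of the moving-knife procedure for fair division \citep{dubins1961}.

\begin{lemma}\label{lem-knife}
Let $B$ be a finite interval of integers. Let $f_1,\ldots,f_s:B\to[0,1]$ and $t_1,\ldots,t_s\ge1$ satisfy $\sum_{l\in B}f_j(l)\ge2st_j$ for each $j$. Then there are disjoint intervals $I_1,\ldots,I_s\subseteq B$, in some order, with $\sum_{l\in I_j}f_j(l)\ge t_j$ for each $j$.
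\end{lemma}

\begin{proof}
Take the shortest initial interval of $B$ on which some $f_j$ has sum at least $t_j$, and assign it to one such $j$. By minimality, every $f_i$ has sum less than $t_i+1\le2t_i$ on this interval. On the rest of $B$, each $f_i$ therefore has sum at least $2(s-1)t_i$. The result follows by induction on $s$.
\end{proof}

\end{document}
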